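# A SHARP REPLICATION THRESHOLD FOR TRIGONOMETRIC TRAVELLING WAVES OBSERVED AT NOISY SITES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A travelling wave whose profile is a nonconstant trigonometric polynomial is observed $J$ times at each of $m$ unknown sites, with errors in both the sites and the responses. The observations are independent. The errors have zero means and bounded variances, and their distributions are otherwise arbitrary. For nondegenerate sites and a regular class of candidate functions, such as a finite dimensional ball containing a segment of such waves, the minimax error over these waves is shown to be
$$\exp\{-(1/2+o(1))\min(J^2\log J,\ \log n)\},\qquad n=mJ,$$
as $m,J\to\infty$. The sharp threshold for the rate $n^{-1/2+o(1)}$ is therefore $J=\sqrt{2\log n/\log\log n}$, and no fixed $J$ gives uniform consistency. Both bounds come from determining how closely an algebraic curve of given degree can follow the graph of a trigonometric polynomial.

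Key words and phrases: Differential equation models, Measurement error models, Minimax lower bounds, Repeated observations, Transcendence measures.

JEL classification: C13, C14

## 1. Introduction

In the mathematical equation models of Wei (2014), an equation is imposed on the means of the data, and the error distributions are left unspecified. The convergence results of that article require the mean at every site to be estimated consistently, and more repeated observations are recommended when the errors are large. How many are needed is not determined there.

The question already arises for the wave $F(\boldsymbol\mu)=7.5\cos(\mu_1-2\mu_2)$ used in that article. Suppose that each of $m$ sites is observed $J$ times, and let $n=mJ$. Replacing the sites by their averages can leave a bias of order $1/J$. It is better to use the fact that every polynomial of degree $J$ in the mean vector has an unbiased estimator. Replacing $F$ by its Taylor polynomial then leaves a remainder of size $J^{-J+o(J)}$.

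This is still far from optimal. The responses are also repeated, so the explicit equation $y=F(\boldsymbol\mu)$ can be replaced by an implicit polynomial equation $P(\boldsymbol\mu,y)=0$. In the terminology of Wei (2014), the differential equation model is approximated by an ordinary equation model. It is shown below that, for travelling waves with trigonometric profiles, the remainder then falls to $J^{-J^2/2+o(J^2)}$. It is also shown that two waves at a distance of this order can generate exactly the same distribution of the data.

Earlier results use additional structure or small errors. Wolter and Fuller (1982) assumed a known error covariance of order $o(m^{-1/3})$, and Evdokimov and Zeleneev (2023) developed higher order corrections for small errors. Hausman, Newey, Ichimura and Powell (1991) treated polynomial regression. Schennach (2004) treated nonlinear regression with two measurements, one of which has an error independent of the true covariate. González-Sanz, Mordant, Samperio and Sen (2025) estimated algebraic sets from corrected moments under known normal errors. The closest statistical ideas are the approximately valid moment conditions of Dhaene and Weidner (2023), and the matching of $J$ moments for $J$ binary observations in Tian, Kong and Valiant (2017). None of these works determines the number of repeated observations required in the present model.

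The closest analytic results are due to Coman and Poletsky (2003, 2007), who studied how small a normalized polynomial of degree $d$ can be along the graph of an entire function. They found the exponent $\frac12d^2\log d+O(d^2)$ for $e^x$, and the order $d^2\log d$ for a class that includes trigonometric polynomials. Brudnyi (2016) studied higher dimensional graphs. Two further facts are needed here: the sharp constant for trigonometric polynomials, and the existence of nearly extremal polynomials whose derivative in $y$ is close to one along the graph.

The model and these two approximation theorems are stated in Section 2. The lower bound, the estimator and the minimax rate are given in Section 3. Section 4 returns to the wave example, and Section 5 discusses the limits of the results. All proofs are in the supplementary materials after the references.

Throughout, $M\subset\boldsymbol R^p$ is a compact box with nonempty interior and $\lambda$ is the uniform probability measure on $M$. The norms of $L^2(\lambda)$ and $C(M)$ are $\|\cdot\|_\lambda$ and $\|\cdot\|_\infty$. For a polynomial $P$, $|P|$ is the sum of the moduli of its coefficients. For a holomorphic function $h$, $\|h\|_{[r]}=\sup_{|x|<r}|h(x)|$. The imaginary unit is $\mathrm i$.

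## 2. Travelling Wave Models

### 2.1 Differential Equation Models with Repeated Observations

Let $\boldsymbol y_{ij}\in\boldsymbol R^{p+1}$, $i=1,\ldots,m$, $j=1,\ldots,J$, be independent random vectors with
$$E(\boldsymbol y_{ij})=(\boldsymbol\mu_i,F(\boldsymbol\mu_i)),\qquad Var(y_{ijl})\le\sigma^2,\quad l=1,\ldots,p+1.\tag{1}$$
Here $\sigma>0$ is fixed and the sites $\boldsymbol\mu_i\in M$ are unknown. The error distributions may vary between observations, and the coordinates of one observation may be dependent.

**Definition 2.1.** *A compact set $V\subset C(M)$ of real functions is regular if*
$$\mathcal H=\{(G-F)/\|G-F\|_\lambda:\ F,G\in V,\ F\ne G\}$$
*is relatively compact in $C(M)$. The sites are admissible if $m^{-1}\sum_iH^2(\boldsymbol\mu_i)\ge1/4$ for every $H\in\mathcal H$.*

Every compact subset of a finite dimensional subspace is regular. For a ball in such a subspace, admissibility says that the empirical Gram matrix of an orthonormal basis has no eigenvalue below $1/4$.

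**Definition 2.2.** *Fix an integer $\tau\ge1$ and a number $K\ge1$. Let $\mathcal T$ consist of the real trigonometric polynomials $f(x)=\sum_{|j|\le\tau}c_je^{\mathrm ijx}$ with all $|c_j|\le K$ and $|c_\tau|\ge1/K$. The class of travelling waves is*
$$\mathcal W=\{f(\boldsymbol\kappa^t\boldsymbol\mu):\ f\in\mathcal T,\ 1/K\le\|\boldsymbol\kappa\|_{R^p}\le K\}.$$

For $\boldsymbol\kappa=(1,-c)^t$, these functions solve the wave equation $\partial^2F/\partial\mu_2^2=c^2\partial^2F/\partial\mu_1^2$.

### 2.2 Approximation by Ordinary Equation Models

Let $\mathcal P_d$ be the space of complex polynomials in $(x,y)$ of total degree at most $d$, and write $P_f(x)=P(x,f(x))$. In the following theorems, $I$ is a fixed compact interval of positive length, $d\to\infty$, and the remainders are uniform in $f\in\mathcal T$. The first theorem limits the accuracy of any algebraic equation.

**Theorem 2.1.** *Uniformly in $P\in\mathcal P_d$,*
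$$\int_I|P_f(x)|\,dx\ge d^{-d^2/2-o(d^2)}|P|.$$

A polynomial that is small on the graph need not give a useful estimating equation, since it may also be small on nearby graphs. The second theorem shows that the limit can be reached without this defect.

**Theorem 2.2.** *There are real polynomials $P=P_d\in\mathcal P_d$, depending on $f$, such that*
$$|P|\le d^{o(d^2)},\qquad \sup_I|P_f|\le d^{-d^2/2+o(d^2)},\qquad \sup_I|(\partial_yP)_f-1|=o(1).$$

Coman and Poletsky (2007) define the transcendence measure $E_d(f)$ as the largest supremum on the unit bidisk among $P\in\mathcal P_d$ with $\|P_f\|_{[1]}\le1$.

**Corollary 2.1.** *For every nonconstant real trigonometric polynomial $f$,*
$$\log E_d(f)=(1/2+o(1))\,d^2\log d.$$

## 3. Asymptotic Limits of Estimation

### 3.1 Lower Bound

**Theorem 3.1.** *Fix $\gamma>0$. There are numbers $\delta_J>0$, $J\ge1$, with $\delta_J=J^{-J^2/2-o(J^2)}$, for which the following holds. For each $F\in\mathcal W$ there are densities $\psi(\cdot\mid\boldsymbol z)$ on $\boldsymbol R^{p+1}$, defined for $\boldsymbol z$ near the graph of $F$, such that:*

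*(i) $\psi(\cdot\mid\boldsymbol z)$ has mean $\boldsymbol z$ and coordinate variances at most $\sigma^2$, and is within total variation distance $\gamma$ of $N(\boldsymbol z,\sigma^2\boldsymbol I)$.*

*(ii) For every $J$ and every $G\in C(M)$ with $\|G-F\|_\infty\le\delta_J$, there is a probability density $g$ with respect to $\lambda$, with $1/2\le g\le3/2$, such that for all $\boldsymbol y_1,\ldots,\boldsymbol y_J$,*
$$\int_M\prod_{j=1}^J\psi(\boldsymbol y_j\mid\boldsymbol\mu,F(\boldsymbol\mu))\,g\,d\lambda=\int_M\prod_{j=1}^J\psi(\boldsymbol y_j\mid\boldsymbol\mu,G(\boldsymbol\mu))\,d\lambda.\tag{2}$$

Thus, with $J$ observations per site and an unknown distribution of the sites, no number of sites distinguishes $F$ from $G$. This remains true if the family $\psi$ is known.

### 3.2 Method of Estimation and Choice of the Number of Repeated Observations

Choose $d\le J$ and form $\lfloor J/d\rfloor$ disjoint blocks of $d$ observations at each site. For a multi-index $\boldsymbol\alpha$ with $|\boldsymbol\alpha|\le d$, form in each block a product that contains the $l$th coordinate $\alpha_l$ times, with all factors taken from different observations. Let $U_\alpha$ be the average of these products over all blocks and sites. Then
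$$E(U_\alpha)=\frac1m\sum_{i=1}^m(\boldsymbol\mu_i,F(\boldsymbol\mu_i))^{\boldsymbol\alpha}.$$
Let $(\hat F_d,\hat\nu)$ minimize
$$\max_{|\boldsymbol\alpha|\le d}\left|U_\alpha-\int_M(\boldsymbol\mu,G(\boldsymbol\mu))^{\boldsymbol\alpha}\,d\nu\right|\tag{3}$$
over $G\in V$ and probability measures $\nu$ on $M$. A measurable minimizer exists by continuity and compactness. The estimator does not use the fact that $F$ is a travelling wave.

**Theorem 3.2.** *Let $V$ be regular. As $d\to\infty$,*
$$E\|\hat F_d-F\|_\lambda\le d^{o(d^2)}\left(n^{-1/2}+d^{-d^2/2}\right),$$
*uniformly in $m$, $J\ge d$, $F\in V\cap\mathcal W$, admissible sites, and distributions satisfying (1).*

Define $\mathcal R(m,J)=\inf_{\hat F}\sup E\|\hat F-F\|_\lambda$. The infimum is over all estimators. The supremum is over $F\in V\cap\mathcal W$, admissible sites, and distributions satisfying (1).

**Theorem 3.3.** *Let $V$ be regular, and let $V\cap\mathcal W$ contain a connected set with more than one element. As $m,J\to\infty$,*
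$$\mathcal R(m,J)=\exp\left\{-\left(\tfrac12+o(1)\right)\min(J^2\log J,\ \log n)\right\}.$$
*The rate is attained by $\hat F_d$, where $d$ is the largest integer with $d\le J$ and $d^2\log d\le\log n$. For every fixed $J$, $\liminf_{m\to\infty}\mathcal R(m,J)>0$.*

**Corollary 3.1.** *Under the conditions of Theorem 3.3, let $m\to\infty$ and $J=J(m)$. If $J\sim a\sqrt{\log n/\log\log n}$ with $a>0$, then*
$$\mathcal R(m,J)=n^{-\min(a^2/4,\,1/2)+o(1)}.$$
*Moreover, $\mathcal R(m,J)=n^{-1/2+o(1)}$ if and only if*
$$\liminf\frac{J}{\sqrt{2\log n/\log\log n}}\ge1.$$

## 4. Illustrations

### 4.1 A Wave with Known Speed

Let $V$ be a sufficiently large closed ball in the span of the 25 trigonometric basis functions of Wei (2014, Section 4.1), or in the subspace solving the wave equation with $c=2$. It contains the waves $\beta\cos(\mu_1-2\mu_2)$, $7\le\beta\le8$. Theorem 3.3 therefore applies with $\tau=1$ and $K=4$.

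For comparison, take uniform sites on $[0,2\pi]^2$ and $N(\boldsymbol 0,\sigma^2\boldsymbol I)$ errors. The averaged phase has error variance $5\sigma^2/J$. Hence the least squares estimator of $\beta$ based on site averages converges to $\beta e^{-5\sigma^2/(2J)}$ as $m\to\infty$. Table 1 compares the three approximations.

Table 1. Number of repeated observations at which the approximation error reaches $n^{-1/2}$.

| Approximation | Error | $J$ |
|---|---|---|
| Site averages | order $1/J$ | order $\sqrt n$ |
| Taylor polynomial | $J^{-J+o(J)}$ | $\sim\log n/(2\log\log n)$ |
| Implicit equation | $J^{-J^2/2+o(J^2)}$ | $\sim\sqrt{2\log n/\log\log n}$ |

### 4.2 A Wave with Unknown Speed

Let $V=\{\beta\cos(\mu_1-c\mu_2):7\le\beta\le8,\ 1\le c\le3\}$, which lies in $\mathcal W$ for $\tau=1$ and $K=4$. The parametrization is smooth and injective, with linearly independent partial derivatives. Distances in $V$ are therefore comparable to distances between parameters, and $V$ is regular by the Arzelà–Ascoli theorem. The two waves in the lower bound can be chosen to differ only in $c$. Consequently, Theorem 3.3 and Corollary 3.1 also hold for the loss $|\hat c-c|$.

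## 5. Concluding Discussions

For trigonometric travelling waves, the requirement of Wei (2014) that the number of repeated observations tend to infinity cannot be removed in model (1). It can be weakened to the growth in Corollary 3.1, and no further if the rate $n^{-1/2+o(1)}$ is to be kept.

The results determine the leading term of the logarithm of the risk. They do not give the exact rate $n^{-1/2}$ or a limit distribution, and no claim is made about estimator (3) in small samples. The lower bound uses nearly normal errors whose distributions vary with the site and whose coordinates are dependent. It is not asserted for exactly normal errors. Finally, the true wave must depend on a single linear form. The threshold for a superposition of waves travelling in different directions remains open.

## Supplementary Materials

Below, $d$ is large, $C$ denotes a constant, and $\omega\ge1$ denotes a quantity of size $d^{o(d^2)}$. Both may change between occurrences, and both are uniform in $f\in\mathcal T$. In particular, $e^{Cd^2}\le\omega$. Put
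$$N=\dim\mathcal P_d=\frac{(d+1)(d+2)}2,\qquad k=\lceil d(\log d)^{-1/5}\rceil.$$

The following standard facts are used.

* If $P\in\mathcal P_d$ and $r\ge1$, then $\|P_f\|_{[r]}\le e^{Cdr}|P|$.
* If $h$ vanishes to order $L$ at zero and $r<r'$, then $\|h\|_{[r]}\le(r/r')^L\|h\|_{[r']}$. This is Schwarz's lemma.
* For polynomials of degree at most $d$ in a fixed number of variables, $|P|$, the supremum on a fixed polydisk, and the $L^1$ norm on a fixed real box agree within factors $e^{Cd}$. A bounded affine substitution with bounded inverse changes them by at most such a factor.
* If $\deg PQ\le d$, then $|PQ|\ge e^{-Cd}|P||Q|$. This is Gelfond's inequality (Bombieri and Gubler, 2006, Section 1.6).

The class $\mathcal T$ is invariant under real translations of $x$.

### S.1 Proofs of Theorem 2.1 and Corollary 2.1

Let $\boldsymbol T$ be the $N\times N$ matrix taking the coefficients of $P\in\mathcal P_d$ to the first $N$ Taylor coefficients of $\xi\mapsto P_f(d\xi)$. Call a singular value *small* if it is below $\exp(-d^2\sqrt{\log d})$. Call $f$ *centered* if $\boldsymbol T$ has fewer than $\dim\mathcal P_k$ small singular values. This property depends on $d$.

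**Lemma S.1.** *For all large $d$ and all $f\in\mathcal T$, some translate $f(\cdot+t)$, $0\le t\le2\pi$, is centered.*

*Proof.* Let $W$ be the Wronskian of the functions $x^af^b$, $a+b\le d$. It is a finite sum of terms $p_s(x)e^{\mathrm isx}$, with integers $s$ and polynomials $p_s$. Translation by $2\pi$ acts on the functions $x^af^b$ by a triangular matrix with unit diagonal. Hence $W$ is periodic, and every $p_s$ is constant.

The term of highest frequency is obtained by replacing $f^b$ by $c_\tau^be^{\mathrm i\tau bx}$ in every column. Put $n_b=d+1-b$ for $0\le b\le d$. By the confluent Vandermonde formula, the coefficient of this term has modulus
$$\prod_b\left(|c_\tau|^{bn_b}\prod_{a<n_b}a!\right)\prod_{b<b'}\{\tau(b'-b)\}^{n_bn_{b'}}.$$
Here $\sum_bbn_b=O(d^3)$, $\sum_{b<b'}n_bn_{b'}=N(N-1)/2+O(d^3)$, and
$$\sum_{b<b'}n_bn_{b'}\log\frac d{b'-b}\le(d+1)^2d\sum_{l=1}^d\log\frac dl\le Cd^4.$$
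A Fourier coefficient is bounded by the maximum of the function. Therefore $|W(t)|\ge e^{-Cd^4}d^{N(N-1)/2}$ for some $t\in[0,2\pi]$.

Replace $f$ by $f(\cdot+t)$. By another unit triangular change of basis, the new Wronskian at zero equals $W(t)$. Since $N\le d^2$,
$$|\det\boldsymbol T|=|W(t)|\prod_{l<N}\frac{d^l}{l!}\ge e^{-Cd^4}\prod_{l<N}\frac{d^{2l}}{l!}\ge e^{-Cd^4}.$$
By Cauchy's estimates, every singular value is at most $e^{Cd^2}$. If $r$ of them are small, it follows that $rd^2\sqrt{\log d}\le Cd^4$. Thus $r\le Cd^2(\log d)^{-1/2}<k^2/2<\dim\mathcal P_k$. ∎

*Proof of Theorem 2.1.* Since $k=o(d)$, it suffices to prove the stated bound for $P\in\mathcal P_{d-k}$. After a bounded translation, assume that $f$ is centered, and normalize $|P|=1$.

The space $P\mathcal P_k$ has dimension $\dim\mathcal P_k$. Hence there is $Q\in\mathcal P_k$, $|Q|=1$, such that $PQ$ is orthogonal to all right singular vectors belonging to small singular values. By Gelfond's inequality, $\boldsymbol T(PQ)$ has norm at least $1/\omega$. Some Taylor coefficient of $(PQ)_f$ therefore has modulus at least $d^{-N}/\omega$. Since $\|Q_f\|_{[1]}\le e^{Cd}$,
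$$\|P_f\|_{[1]}\ge d^{-N}/\omega.$$

Let $S$ be the Taylor polynomial of $P_f$ of degree less than $d^2$. On any fixed disk, $|P_f-S|\le e^{Cd^2}d^{-d^2}$. Also, $\int_I|S|\ge e^{-Cd^2}\|S\|_{[1]}$. Since $N\sim d^2/2$, the Taylor remainder is negligible, and $\int_I|P_f|\ge d^{-N}/\omega$. ∎

*Proof of Corollary 2.1.* Theorem 2.1 with $I=[0,1]$ gives the upper bound. The lower bound is the dimension count used by Coman and Poletsky. Some nonzero $P\in\mathcal P_d$ has $P_f$ vanishing to order $N-1$ at zero, and Schwarz's lemma gives $\|P_f\|_{[1]}\le d^{1-N}e^{Cd^2}|P|$. ∎

### S.2 Proof of Theorem 2.2

The main step, Lemma S.4, shows that $N$ Taylor coefficients can be prescribed by a polynomial of degree $(1+o(1))d$ and norm at most $\omega$. Two preliminary lemmas are needed. The first is an elementary case of the corona construction of Hörmander (1967).

**Lemma S.2.** *Let $A\ge d+1$. Suppose that for each $|z|\le d$ there is an entire function $v_z$ with $v_z(z)=1$ and $\|v_z\|_{[d+1]}\le A$. Then there are finitely many points $z_l$ and holomorphic functions $b_l$ on $|x|<d$ such that*
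$$\sum_lb_lv_{z_l}=1,\qquad\sum_l\|b_l\|_{[d]}\le A^C.$$

*Proof.* On $|x|\le d$, Cauchy's estimate gives $|v_z'|\le A$. Choose a $1/(2A)$-net $\{z_l\}$ of this disk with at most $A^C$ points, and write $v_l=v_{z_l}$. Then $\sum_l|v_l|^2\ge1/4$ on the disk. The functions $\phi_l=\bar v_l/\sum_j|v_j|^2$ and their first derivatives are bounded by $A^C$, and $\sum_l\phi_lv_l=1$.

The Cauchy transform over the disk gives functions $u_{lj}$ with $\bar\partial u_{lj}=\phi_l\bar\partial\phi_j$ and $|u_{lj}|\le A^C$. Put
$$b_l=\phi_l+\sum_j(u_{lj}-u_{jl})v_j.$$
Antisymmetry gives $\sum_lb_lv_l=1$. The identities $\sum_j\phi_jv_j=1$ and $\sum_jv_j\bar\partial\phi_j=0$ give $\bar\partial b_l=0$. ∎

The next lemma loses a constant factor in the degree. It combines Hermite's contour integral with the determinant trick of commutative algebra.

**Lemma S.3.** *For every $f\in\mathcal T$ and every bounded holomorphic $h$ on $|x|<d$, there is a polynomial $Q$ with*
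$$\deg Q\le Cd,\qquad|Q|\le e^{Cd^2}\|h\|_{[d]},\qquad h\equiv Q_f\pmod{x^{d^2}}.$$

*Proof.* Assume $\|h\|_{[d]}\le1$. Congruences in this proof are modulo $x^{d^2}$. Call a polynomial *moderate* if its degree is at most $Cd$ and its norm is at most $e^{Cd^2}$.

*Step 1: exponentials.* Let $\Omega(w)=\prod_{j=0}^{d-1}(w-j)^d$. For $|\zeta|=2d$,
$$\frac1{2\pi\mathrm i}\oint_{|w|=3d}\frac{\Omega(\zeta)e^{\mathrm ixw}}{\Omega(w)(w-\zeta)}\,dw\equiv0.$$
Indeed, for $l<d^2$ the coefficient of $x^l$ has an integrand that is $O(w^{-2})$ at infinity. The residue at $\zeta$ is $e^{\mathrm ix\zeta}$. The residue at $j$ is $e^{\mathrm ijx}$ times a polynomial in $x$ of degree less than $d$. On $|w-j|=1/2$,
$$|\Omega(w)|\ge\{2^{-d}j!(d-1-j)!\}^d\ge(d/C)^{d^2},$$
while $|\Omega(\zeta)|\le(3d)^{d^2}$. Hence $e^{\mathrm ix\zeta}$ is congruent to a moderate polynomial in $(x,e^{\mathrm ix})$ that depends continuously on $\zeta$.

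Writing $h=\sum_lh_lx^l$,
$$h\equiv\frac1{2\pi\mathrm i}\oint_{|\zeta|=2d}e^{\mathrm ix\zeta}\sum_{l<d^2}\frac{h_l\,l!}{\mathrm i^l\zeta^{l+1}}\,d\zeta,$$
and $|h_l|\,l!\,(2d)^{-l}\le2^{-l}$ for $l<d^2$. Thus $h$ is also congruent to a moderate polynomial in $(x,e^{\mathrm ix})$.

*Step 2: passage to $f$.* Let $\boldsymbol e(x)$ be the column vector $(e^{\mathrm ijx})_{|j|\le\tau}$. The identity
$$c_\tau e^{\mathrm i(\tau+1)x}=f(x)e^{\mathrm ix}-\sum_{-\tau\le j<\tau}c_je^{\mathrm i(j+1)x}$$
shows that $e^{\mathrm ix}\boldsymbol e=\boldsymbol B(f)\boldsymbol e$, where $\boldsymbol B(y)$ is a matrix affine in $y$ with bounded coefficients. One entry of $\boldsymbol e$ equals one. Step 1 therefore gives
$$h\equiv\boldsymbol a_f\,\boldsymbol e\tag{4}$$
for a row $\boldsymbol a$ of moderate polynomials in $(x,y)$.

Fix $|z|\le d$. The entries of $\{\boldsymbol e(x)-\boldsymbol e(z)\}/(x-z)$ are bounded by $e^{Cd}$ on $|x|<d$. Applying (4) to them gives a matrix $\boldsymbol A$ of moderate polynomials with
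$$\{\boldsymbol I-(x-z)\boldsymbol A_f(x)\}\,\boldsymbol e(x)\equiv\boldsymbol e(z).$$
Let $v_z$ be the determinant of the matrix in braces. Its order $2\tau+1$ is fixed, so $\|v_z\|_{[d+1]}\le e^{Cd^2}$, and clearly $v_z(z)=1$. Multiplication by the adjugate shows that each entry of $v_z\boldsymbol e$ is congruent to $Q_f$ for a moderate $Q$. By (4), the same holds for $v_z\tilde h$ whenever $\|\tilde h\|_{[d]}\le1$.

Finally, Lemma S.2 gives $h=\sum_lv_{z_l}(b_lh)$ with $\sum_l\|b_lh\|_{[d]}\le e^{Cd^2}$. Summing the corresponding polynomials proves the lemma. ∎

**Lemma S.4.** *Let $f$ be centered. For every bounded holomorphic $h$ on $|x|<d$, there is $Q\in\mathcal P_{d+k}$ with*
$$|Q|\le\omega\|h\|_{[d]},\qquad h\equiv Q_f\pmod{x^N}.$$

*Proof.* For a functional $\Lambda(h)=\sum_{l<N}\Lambda_lh_l$ on Taylor coefficients, put
$$\|\Lambda\|_r=\sup_{\|h\|_{[r]}\le1}|\Lambda(h)|,\qquad\delta=\max_{a+b\le d+k}|\Lambda(x^af^b)|.$$
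By the separation theorem in $\mathbb C^N$, it suffices to prove $\|\Lambda\|_d\le\omega\delta$ for every $\Lambda$.

Fix $0<\epsilon<1$ and let $\rho=d^{1-\epsilon}$. Until the last line, $\omega$ may depend on $\epsilon$. The norm $\|\Lambda\|_r$ lies between $\max_l|\Lambda_l|r^{-l}$ and $N$ times this number. Hence every such functional satisfies
$$\|\Lambda\|_\rho\le Nd^{\epsilon N}\|\Lambda\|_d.\tag{5}$$

*Step 1: removal of the small singular values.* By the singular value decomposition of $\boldsymbol T$, there is a space $\mathcal E$ of polynomials in $x$, with $\dim\mathcal E<\dim\mathcal P_k$, such that every $h$ with $\|h\|_{[d]}\le1$ satisfies
$$h\equiv Q_f+e\pmod{x^N},\qquad Q\in\mathcal P_d,\quad|Q|\le\omega,\quad e\in\mathcal E.$$
By counting dimensions, choose $R\in\mathcal P_k$, $|R|=1$, with $\Lambda(R_fe)=0$ for all $e\in\mathcal E$. Put $g=R_f$ and $\Lambda^g(h)=\Lambda(gh)$. For $h$ as above, $|\Lambda^g(h)|=|\Lambda((RQ)_f)|\le\omega\delta$. Applying (5) to $\Lambda^g$ gives
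$$\|\Lambda^g\|_\rho\le\omega d^{\epsilon N}\delta.\tag{6}$$

*Step 2: division by $g$.* Theorem 2.1 in degree $k$ gives $x_0\in[0,1]$ with $|g(x_0)|\ge k^{-k^2}\ge1/\omega$. Also, $\|g\|_{[2d]}\le\omega$. Let $s$ be the number of zeros of $g$ in $|x|\le2\rho$, counted with multiplicity. Jensen's formula on the disk of radius $d$ about $x_0$ gives $(d/(3\rho))^s\le\omega$. Hence $s=o(d^2)$ and $d^s\le\omega$.

Let $\Pi$ be the monic polynomial with these zeros, and let $u=g/\Pi$. Since $|\Pi|\ge1$ on $|x|=d$ and $|\Pi(x_0)|\le d^s$, one has $\|u\|_{[d]}\le\omega$ and $|u(x_0)|\ge1/\omega$. The function $\log(\|u\|_{[d]}/|u|)$ is nonnegative and harmonic on $|x|<2\rho$. Harnack's inequality gives $|u|\ge1/\omega$ on $|x|\le\rho$.

If $\|h\|_{[4\rho]}\le1$, write $h=\Pi q+L$, where $L$ is a polynomial of degree less than $s$. For $|x|\le\rho$,
$$q(x)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=3\rho}\frac{h(\zeta)\,d\zeta}{\Pi(\zeta)(\zeta-x)}.$$
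It follows that $\|q\|_{[\rho]}\le2$, $\|L\|_{[\rho]}\le1+2d^s$, and $\|L\|_{[d]}\le d^s\|L\|_{[\rho]}\le\omega$. Since $h=g\,(q/u)+L$,
$$\|\Lambda\|_{4\rho}\le\omega\left(\|\Lambda^g\|_\rho+\|\Lambda\|_d\right).\tag{7}$$

*Step 3: absorption.* Let $\|h\|_{[d]}\le1$. Apply Lemma S.3 with $d'=\lfloor cd\rfloor$ in place of $d$, where the constant $0<c<1$ makes the resulting degree at most $d$. Then $|Q|\le\omega$ and $\|h-Q_f\|_{[d]}\le\omega$. Schwarz's lemma gives $\|h-Q_f\|_{[4\rho]}\le\omega d^{-\epsilon d'^2}$. Together with (6) and (7), this yields
$$\|\Lambda\|_d\le\omega\delta+\omega d^{-\epsilon d'^2}\|\Lambda\|_{4\rho}\le\omega d^{\epsilon N}\delta+\omega d^{-\epsilon d'^2}\|\Lambda\|_d.$$
The last coefficient tends to zero. Thus $\|\Lambda\|_d\le d^{\epsilon d^2}\delta$ for all $d\ge d_0(\epsilon)$. Since $\epsilon$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 2.2.* After a bounded translation, assume that $f$ is centered. For $|z|\le d$, apply Lemma S.4 to $\{f(x)-f(z)\}/(x-z)$, which is bounded by $e^{Cd}$ on $|x|<d$. Call the resulting polynomial $Q^z$, and put
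$$P^z(x,y)=y-f(z)-(x-z)Q^z(x,y),\qquad v_z=(\partial_yP^z)_f.$$
Then $\deg P^z\le d+k+1$, $|P^z|\le\omega$, and $P^z_f\equiv0\pmod{x^N}$. Moreover, $v_z(z)=1$ and $\|v_z\|_{[d+1]}\le\omega$. Lemma S.2 gives $\sum_lb_lv_{z_l}=1$ with $\sum_l\|b_l\|_{[d]}\le\omega$.

Fix $0<\eta<1/2$ and let $d'=\lfloor\eta d\rfloor$, so that $d'^2\le N$. Lemma S.3 gives polynomials $R_l$ of degree at most $C\eta d$ with $\sum_l|R_l|\le\omega$ and $(R_l)_f\equiv b_l\pmod{x^{d'^2}}$. Put $P=\sum_lR_lP^{z_l}$. For large $d$, its degree is at most $(1+C\eta)d$, and $|P|\le\omega$. By the product rule,
$$P_f\equiv0\pmod{x^N},\qquad(\partial_yP)_f\equiv1\pmod{x^{d'^2}}.$$
On any fixed disk, Schwarz's lemma now gives $|P_f|\le\omega d^{-N}$ and $|(\partial_yP)_f-1|\le\omega d^{-d'^2}=o(1)$.

Taking real parts of the coefficients preserves these bounds for real $x$. For a prescribed degree $D$, take $d=\lfloor D/(1+C\eta)\rfloor$ and let $\eta$ tend to zero sufficiently slowly. ∎

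### S.3 Proof of Theorem 3.1

Partition $M$ into finitely many small congruent boxes $B$ with centers $\boldsymbol\mu_B$, and put $\boldsymbol z_B=(\boldsymbol\mu_B,F(\boldsymbol\mu_B))$. Let $\varphi$ be the $N(\boldsymbol0,\sigma^2\boldsymbol I)$ density. For $\boldsymbol z=(\boldsymbol\mu,u)$ with $\boldsymbol\mu\in B$ and $|u-F(\boldsymbol\mu)|\le\gamma'$, define
$$\psi(\boldsymbol y\mid\boldsymbol z)=\varphi(\boldsymbol y-\boldsymbol z_B)\left\{1+\sigma^{-2}e^{\sigma^2/2}\sum_{l=1}^{p+1}(z_l-z_{Bl})\sin(y_l-z_{Bl})\right\}.$$
The members of $\mathcal W$ are uniformly Lipschitz. Hence the boxes and $\gamma'\le1$ can be chosen, independently of $F$ and $J$, so that $\psi$ is a density within distance $\gamma$ of $N(\boldsymbol z,\sigma^2\boldsymbol I)$. Since $E(Z\sin Z)=\sigma^2e^{-\sigma^2/2}$ for $Z\sim N(0,\sigma^2)$, its mean is $\boldsymbol z$. The perturbation is odd about $\boldsymbol z_B$, so the $l$th variance is $\sigma^2-(z_l-z_{Bl})^2$. This proves (i).

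Next, there are numbers $\theta_J=J^{-J^2/2-o(J^2)}>0$ such that every polynomial $P$ of degree at most $J$ in $p+1$ variables satisfies
$$\int_B|P(\boldsymbol\mu,F(\boldsymbol\mu))|\,d\lambda\ge\theta_J|P|.\tag{8}$$
To see this, use $x=\boldsymbol\kappa^t\boldsymbol\mu$ and orthonormal coordinates $\boldsymbol v$ on $\boldsymbol\kappa^\perp$. After a bounded translation, $B$ contains a fixed cube $[0,c]^p$ in these coordinates. Write $P=\sum_\alpha\boldsymbol v^{\boldsymbol\alpha}P_\alpha(x,y)$. Integration in $\boldsymbol v$ gives at least $e^{-CJ}\sum_\alpha|(P_\alpha)_f(x)|$, and Theorem 2.1 applies to each term. The bound for one large degree also covers all smaller $J$.

On the subspace of $L^1(B,\lambda)$ consisting of the functions $P(\boldsymbol\mu,F(\boldsymbol\mu))$ with $P$ real and $\deg P\le J$, consider
$$P(\cdot,F)\longmapsto\int_B\{P(\boldsymbol\mu,G(\boldsymbol\mu))-P(\boldsymbol\mu,F(\boldsymbol\mu))\}\,d\lambda.$$
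By (8), this functional is well defined. If $\|G-F\|_\infty\le1$, its norm is at most $e^{CJ}\|G-F\|_\infty/\theta_J$. Put $\delta_J=\min(\gamma',e^{-CJ}\theta_J/2)$. For $\|G-F\|_\infty\le\delta_J$, the Hahn–Banach theorem represents the functional by a function $w_B$ with $|w_B|\le1/2$. With $g=1+w_B$ on $B$,
$$\int_BP(\boldsymbol\mu,F(\boldsymbol\mu))\,g\,d\lambda=\int_BP(\boldsymbol\mu,G(\boldsymbol\mu))\,d\lambda\qquad(\deg P\le J).$$
The choice $P=1$ shows that $g$ is a probability density. On each box, $\prod_j\psi(\boldsymbol y_j\mid\boldsymbol z)$ is a polynomial in $\boldsymbol z$ of degree at most $J$. Summing over the boxes gives (2). ∎

### S.4 Proofs of Theorem 3.2, Theorem 3.3 and Corollary 3.1

**Lemma S.5.** *Let $V$ be regular, $F\in V\cap\mathcal W$ and $G\in V$. Let $\nu,\nu'$ be probability measures on $M$, with $\int H^2d\nu\ge1/4$ for all $H\in\mathcal H$. Put*
$$\Delta=\max_{|\boldsymbol\alpha|\le d}\left|\int(\boldsymbol\mu,F(\boldsymbol\mu))^{\boldsymbol\alpha}d\nu-\int(\boldsymbol\mu,G(\boldsymbol\mu))^{\boldsymbol\alpha}d\nu'\right|.$$
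*Then $\|G-F\|_\lambda\le\omega(\Delta+d^{-d^2/2})$, uniformly in $F,G,\nu,\nu'$.*

*Proof.* Assume $t=\|G-F\|_\lambda>0$ and put $H=(G-F)/t$. Fix $0<\eta<1/8$ and let $A_l=l^{\eta l^2}$. If $\Delta>1/(8A_d^2)$, the boundedness of $V$ gives $t\le CA_d^2\Delta$. Assume therefore that $\Delta\le1/(8A_d^2)$, which tends to zero.

By regularity and the Weierstrass theorem, a real polynomial $h$ can be chosen from a fixed finite list so that $\|h-H\|_\infty$ is below a prescribed small constant. Let $s\ge1$ bound the degrees in the list. Since $\int h^2d\nu'=\int h^2d\nu+O(\Delta)$, the constant can be chosen so that, for large $d$,
$$\int hH\,d\nu'\ge1/5.\tag{9}$$

Write $F=f(\boldsymbol\kappa^t\boldsymbol\mu)$. Take $P_l$ from Theorem 2.2, for an interval containing all possible values of $\boldsymbol\kappa^t\boldsymbol\mu$, and put $\Phi(\boldsymbol\mu,y)=h(\boldsymbol\mu)P_l(\boldsymbol\kappa^t\boldsymbol\mu,y)$. For $l\le d-s$,
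$$\left|\int\Phi(\boldsymbol\mu,G)\,d\nu'-\int\Phi(\boldsymbol\mu,F)\,d\nu\right|\le l^{o(l^2)}\Delta.$$
Uniformly on $M$, as $l\to\infty$, Theorem 2.2 and Taylor's formula in $y$ give
$$|\Phi(\boldsymbol\mu,F)|\le l^{-l^2/2+o(l^2)},\qquad\Phi(\boldsymbol\mu,G)=\Phi(\boldsymbol\mu,F)+t\{hH+o(1)\}+O(l^{o(l^2)}t^2).$$
By (9), there is $l_0$, independent of $d$, such that
$$t\le A_l\left(\Delta+l^{-l^2/2}+t^2\right),\qquad l_0\le l\le d-s.\tag{10}$$
Increase $l_0$ so that also $8A_lA_{l+1}\le l^{l^2/2}$ for $l\ge l_0$.

It remains to remove the term $t^2$. For $\epsilon>0$, the compactness of $V$ gives a polynomial $\tilde F$, from a finite list depending on $\epsilon$, with $\|\tilde F-F\|_\infty\le\epsilon$. Using $h(\boldsymbol\mu)\{y-\tilde F(\boldsymbol\mu)\}$ in place of $\Phi$ gives $t\le C\epsilon+C(\epsilon)\Delta$ for large $d$. Hence $t\le1/(2A_{l_0})$ for all large $d$.

If $t\le1/(2A_l)$ with $l_0\le l\le d-s$, then (10) gives
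$$t\le2A_l\left(\Delta+l^{-l^2/2}\right)\le\frac1{2A_{l+1}}.$$
By induction, the first of these inequalities holds at $l=d-s$. Since $\eta$ is arbitrary and $s$ is fixed, the lemma follows. ∎

*Proof of Theorem 3.2.* Each $U_\alpha$ averages at least $n/(2d)$ independent products. The factors of a product are independent, so its second moment is at most $e^{Cd}$. Therefore
$$E\max_{|\boldsymbol\alpha|\le d}|U_\alpha-E(U_\alpha)|\le e^{Cd}n^{-1/2}.$$
Apply Lemma S.5 with $\nu$ the empirical distribution of the sites, $G=\hat F_d$ and $\nu'=\hat\nu$. Since $(\hat F_d,\hat\nu)$ minimizes (3), $\Delta\le2\max_\alpha|U_\alpha-E(U_\alpha)|$. Taking expectations completes the proof. ∎

*Proof of Theorem 3.3.* For the stated $d$, one has $n^{-1/2}\le d^{-d^2/2}$ and $d^2\log d\sim\min(J^2\log J,\log n)$. Theorem 3.2 gives the upper bound.

For the lower bound, fix $F$ in the connected subset of $V\cap\mathcal W$. On this subset, $\|G-F\|_\infty$ takes every value in some interval $[0,c]$, $c>0$. Regularity gives $\|G-F\|_\lambda\ge\|G-F\|_\infty/C$.

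First choose $\|G-F\|_\infty=\min(c,\delta_J)$ and use the densities $\psi$ of Theorem 3.1. Draw the sites independently from $g\,d\lambda$ under $F$, and from $\lambda$ under $G$. By (2), the data have the same distribution in both cases. For any estimator, one of the events
$$\|\hat F-F\|_\lambda\ge\tfrac12\|G-F\|_\lambda,\qquad\|\hat F-G\|_\lambda\ge\tfrac12\|G-F\|_\lambda$$
thus has probability at least $1/2$.

Under either distribution of the sites, $E\,H^2(\boldsymbol\mu_i)\ge1/2$ for all $H\in\mathcal H$. A finite net of $\mathcal H$ and Chebyshev's inequality show that the sites are admissible with probability at least $3/4$ once $m\ge m_0$, where $m_0$ does not depend on $J$. For some admissible sites, the relevant event therefore has conditional probability at least $1/4$. Hence
$$\mathcal R(m,J)\ge\min(c,\delta_J)/C,\qquad m\ge m_0.$$
This also proves the assertion for fixed $J$.

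Next fix admissible sites, take $N(\boldsymbol0,\sigma^2\boldsymbol I)$ errors, and choose $\|G-F\|_\infty=\sigma n^{-1/2}$. The Kullback–Leibler divergence between the two distributions of the data is at most $1/2$. By Pinsker's inequality, so is their total variation distance. The same two events now give $\mathcal R(m,J)\ge n^{-1/2}/C$. The larger of the two lower bounds has the stated form. ∎

*Proof of Corollary 3.1.* If $J\sim a\sqrt{\log n/\log\log n}$, then $J^2\log J\sim(a^2/2)\log n$, which gives the first assertion. If $J\to\infty$, Theorem 3.3 shows that the rate is $n^{-1/2+o(1)}$ exactly when $\liminf J^2\log J/\log n\ge1$. Since $J^2\log J$ is increasing, this is the stated condition. If $J$ has a bounded subsequence, both the condition and the rate fail, by the last assertion of Theorem 3.3. ∎
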